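\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Exam}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\Fb}{\mathbb F_b}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Decentralized Coded Caching with File Size\\ Logarithmic in the Load Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Cui, Liu and Caire gave a decentralized coded caching scheme that achieves a load gain $g$ over uncoded caching, for sufficiently many users, with a file size exponential in $g$. Known placement delivery arrays reduce this to a file size linear in $g$. We show that a logarithmic file size is enough. Let each user cache a fixed fraction $p\in(0,1)$ of the library, and let each file consist of $F$ data units. We construct a nonlinear decentralized scheme, with zero error for all demands and all file contents, whose gain is $2^{pF-O(\log F)}$ as the number of users tends to infinity. We prove a matching upper bound for one-bit data units and placements that apply the same function to every file. In this class, the least file size for a many-user gain $g$ is therefore $p^{-1}\log_2 g+O(\log\log g)$. For every $\epsilon>0$ and all large $g$, a file size of $(1+\epsilon)p^{-1}\log_2 g$ suffices once the number of users exceeds a polynomial in $g$, whose degree depends on $\epsilon$ and $p$. The schemes use only bitwise operations on whole data units, so they apply to units of any size. As usual, the demands and the cache indices are assumed known to all users.
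\end{abstract}

\begin{IEEEkeywords}
Coded caching, decentralized placement, finite file size analysis, nonlinear codes, subpacketization.
\end{IEEEkeywords}

\section{Introduction}

Caches at the end users can reduce peak traffic in two ways. They hold part of the requested content, and they provide side information that lets one coded transmission serve several requests. Maddah-Ali and Niesen \cite{MN1} studied the second effect for a server that holds $N$ files and broadcasts to $L$ users, each with a cache of $M$ files. In \cite{MN2} they showed that an order-optimal load is attainable with \emph{decentralized} placement, in which the users fill their caches independently. That result lets the number $F$ of data units per file tend to infinity. Shanmugam \emph{et al.} \cite{SJTLD} showed that the \emph{load gain} of that scheme, namely the factor by which it improves on uncoded caching, is at most $2$ unless $F$ is exponential in $L$. They also gave a scheme whose file size depends only on the target gain, although exponentially.

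Our starting point is the work of Jin, Cui, Liu and Caire \cite{JCLC}. Write $p=M/N$. In their random scheme each user draws its cache from a \emph{cache content base}, which consists of the $K$ caches of the centralized scheme of \cite{MN1}. The file size is $\binom{K}{Kp}$, and the gain tends to $1+Kp$ as $L\to\infty$ \cite[Theorem~6]{JCLC}. Thus a gain $g$ needs a file size between $(1/p)^{g-1}$ and $(e/p)^{g-1}$.

Later work improved the delivery phase for random placement \cite{WTP} and examined the caching of whole files \cite{SLB}. A large literature constructs centralized schemes with small file size through placement delivery arrays (PDAs) \cite{YCTC,SZG}; see \cite{WPCWC} for a recent example. Shanmugam, Tulino and Dimakis \cite{STD} obtained a gain $F^{1-o(1)}$ from the graphs of Alon, Moitra and Sudakov \cite{AMS}. Chen, Shanmugam and Dimakis \cite{CSD} converted such schemes into decentralized ones with a file size polynomial in $g$, using a little coordination when a user joins. If the number of users is unrestricted, the best PDA is the conjugate of the Maddah-Ali--Niesen array, whose gain is $pF+1$ for integer $pF$. No PDA does better \cite{Wei}; see \cite{CJYTC,CHWW} for related optimality results. Using this array as the base in \cite{JCLC} gives a decentralized scheme with $F=(g-1)/p$. To our knowledge, this linear dependence is the best available for schemes that, like that of \cite{JCLC}, treat all files alike.

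It is natural to ask how small the file size can be when the caching and encoding functions are arbitrary, as the model of \cite{MN2,JCLC} allows. We answer this question to first order for schemes that treat all files alike. Throughout, $p\in(0,1)$ is fixed and logarithms are to base $2$. Our contributions are as follows.

\begin{itemize}
\item We propose a decentralized scheme in which the rows of a PDA index \emph{values} computed from a file, rather than positions in the file. An array with $2^n$ rows then costs about $n$ cached data units per file. Theorem~\ref{thm:load} bounds the load for every $L$, for worst-case demands and file contents.

\item We bound the best gain $g^*(F,p)$ in the limit of many users, over decentralized schemes with one-bit data units that apply the same caching function to every file. For $pF\ge4$, Theorem~\ref{thm:main} gives
\[
\frac{1-p}{114F^3}\,2^{pF}\le g^*(F,p)\le (F+2)\,2^{pF}.
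\]
Hence the least file size for gain $g$ is $p^{-1}\log g+O(\log\log g)$. The upper bound allows centralized placement. It extends to placements that encode each file separately by its own function, if the library may be arbitrarily large (Theorem~\ref{thm:converse}).

\item We show that the leading constant $p^{-1}$ can be approached with a number of users polynomial in $g$ (Theorem~\ref{thm:poly}).

\item We show that nonlinearity is needed. Among the same schemes, uncoded placement has gain at most $pF+1$, and linear placement with linear delivery has gain at most $F^2$ (Lemma~\ref{lem:linear}).
\end{itemize}

Several ingredients are known. The random choice from a base comes from \cite{JCLC}, the XOR rule from \cite{MN1,YCTC}, and the two arrays that we use from \cite{CJYTC,AMS}. We also use universal hashing \cite{CW} and syndrome coding with side information at the decoder \cite{SW,Wyner}. Lubetzky and Stav \cite{LS} showed that nonlinear codes can be far better than linear ones in index coding, by a different method. The new steps are to run the array on file values, and to give each value a message whose length does not depend on how many requested files take that value.

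The results are asymptotic. The constants are large, we make no claim of computational efficiency, and we do not claim an order-optimal load at logarithmic file size.

\section{Problem Setting}

A server holds files $W_1,\dots,W_N\in\{0,1\}^F$ and is connected to $L\le N$ users by an error-free broadcast link. Each user can store $MF=pNF$ bits. We take a data unit to be one bit; Remark~\ref{rem:units} treats larger units.

In the placement phase, user $l$ stores a function $Z_l$ of the library. The placement is \emph{file-symmetric} if
\[
Z_l=\big(c_l(W_1),\dots,c_l(W_N)\big)
\]
for a map $c_l$ on $\{0,1\}^F$ that takes at most $2^{pF}$ values. It is also \emph{decentralized} if $c_1,\dots,c_L$ are drawn independently from one distribution, which may depend on $F$ and $p$ but not on $L$ or $N$. The random scheme of \cite{JCLC} has both properties, and all PDA schemes are file-symmetric.

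In the delivery phase, user $l$ requests $W_{d_l}$, and the server broadcasts a binary string $Y$. Every user must recover its file from $Y$ and its cache, for every library. The demand vector $\mathbf d$ and the caching maps are known to all parties and are not charged to the load. The same convention underlies the delivery procedure of \cite{JCLC}. The length of $Y$ may depend on $\mathbf d$ and on the caching maps, but not on the file contents. Everything that depends on the contents is counted in $Y$.

The \emph{load} and the \emph{load gain} are
\[
R=\frac1F\,\E\Big[\max_{\mathbf d}|Y|\Big],\qquad g=\frac{L(1-p)}{R},
\]
where the expectation is over the placement. The \emph{many-user gain} of a scheme is $\liminf_{L\to\infty}\inf_{N\ge L}g$. Let $g^*(F,p)$ be its supremum over decentralized file-symmetric schemes, and let
\[
F^*(g,p)=\min\{F: g^*(F,p)\ge g\}.
\]

\begin{Rem}[Larger Data Units]\label{rem:units}
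Once the demands and the caching maps are fixed, every operation in a scheme is a Boolean function with fixed input and output lengths. It is therefore computed by a circuit of AND, XOR and NOT gates. If a data unit has $B$ bits, we run this circuit on whole units, with each gate acting bitwise. No unit is split, and $F$, $p$ and $R$ are unchanged. So our achievability results hold for every $B$, and $F$ is the subpacketization in the usual sense. The cost of announcing the demands and the caching maps does not grow with $B$. It is negligible for large $B$, though not for $B=1$. Our converse results hold for schemes that act bitwise in this way. For an arbitrary scheme on $B$-bit units they hold with $BF$ in place of $F$.
\end{Rem}

\section{Decentralized Coded Caching Scheme}\label{sec:scheme}

This section constructs the cache content base and then describes the two phases.

\subsection{Cache Content Base}

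Choose integers $n$ and $\ell$ with $1\le \ell<n\le pF-2$, and put
\[
b=2^n,\qquad m=2^\ell,\qquad r=\big\lceil (F-n)/\ell\big\rceil .
\]
Fix a set $\Lambda$ of $m$ nonzero elements of the field $\Fb$. Through a fixed injection, we write a file as
\[
W=(x,y_1,\dots,y_r)\in\Fb\times\Lambda^r .
\]
The scheme uses the following variant of a PDA \cite{YCTC}, in which different columns may have different numbers of stars.

\begin{Def}[Admissible Array]\label{def:array}
Let $P$ be an array with rows indexed by $\Fb$ and with $Q$ columns. Each entry is a star $*$ or one of $S$ symbols, and every symbol occurs. Let $\delta$ be the fraction of entries that are stars, and let $\gamma=Qb/S$. The array is \emph{admissible} if
\begin{enumerate}
\item whenever two distinct cells $(z,k)$ and $(z',k')$ hold the same symbol, $P(z,k')=P(z',k)=*$; and
\item $2mr\delta\le1$.
\end{enumerate}
\end{Def}

Fix an admissible array. A \emph{type} is a tuple $\tau=(v_1,\dots,v_r,k_1,\dots,k_r)$, where $v_i\in\Fb$ and $k_i$ is a column. It defines a hash and $r$ tags,
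\begin{equation}\label{eq:cache}
h(W)=x+\sum_{i=1}^r v_iy_i,\qquad
\theta_i(W)=\begin{cases}y_i,& P\big(h(W)-v_iy_i,\,k_i\big)=*,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Its caching map is $c_\tau=(h,\theta_1,\dots,\theta_r)$. The \emph{cache content base} $\mathcal C$ is the set of types for which $c_\tau$ takes at most $4b$ values.

\begin{Lem}[Size of the Base]\label{lem:base}
At least half of the $(Qb)^r$ types belong to $\mathcal C$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Placement and Delivery}

Each user independently picks a uniformly random type $\tau\in\mathcal C$. For every file $W_j$, it stores the index of $c_\tau(W_j)$ in the range of $c_\tau$. This takes $n+2\le pF$ bits per file, so the placement is feasible, decentralized and file-symmetric.

Delivery has $r$ stages. In stage $i$, each user learns the coordinate $y_i$ of its requested file. After the last stage it obtains $x$ from its hash.

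Consider stage $i$. Users that have the same $(v_j)_{j\ne i}$ form a \emph{cohort}, and the $b^{r-1}$ cohorts are served separately. Within a cohort, the users with $k_i=k$ form \emph{group} $k$. Within a group, the users with $v_i=v$ form \emph{class} $v$. Let $\nu$ be the largest size of a class, over all stages, cohorts and groups. To a user $l$ of the cohort who requests the file $(x,y_1,\dots,y_r)$, we assign the \emph{point}
\[
(\zeta_l,\eta_l)=\Big(x+\sum_{j\ne i}v_jy_j,\ y_i\Big)\in\Fb\times\Lambda .
\]
The goal of user $l$ in this stage is to identify its own point.

Now fix a group $k$ and a point $(z,y)\in\Fb\times\Lambda$. Form $b$ blocks of $\nu$ slots each, and put the users of class $v$ into block $v$ in the order of their indices. Define vectors $\xi$ and $\xi^v$, for $v\in\Fb$, in $\mathbb F_2^{b\nu}$. They are zero in the empty slots, and in the slot of user $l$ their entries are
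\[
\xi_l=\mathbf 1\big[(\zeta_l,\eta_l)=(z,y)\big],\qquad
\xi^v_l=\mathbf 1\big[\zeta_l+v\eta_l=z+vy\big].
\]
We will see that $\xi^v$ is an estimate of $\xi$ which the users of class $v$ can compute. For $E\subseteq\Fb$, write $\xi|_E$ for $\xi$ with the blocks outside $E$ set to zero. With $d_H$ denoting Hamming distance, define
\begin{equation}\label{eq:sets}
E_0=\Fb,\qquad E_{u+1}=\big\{v\in E_u: d_H\big(\xi|_{E_u},\xi^v|_{E_u}\big)>2\nu\big\},\quad 0\le u<n .
\end{equation}
The \emph{header} of $(k,z,y)$ lists, for each $u<n$, which elements of $E_u$ lie in $E_{u+1}$. By Lemma~\ref{lem:sketch} below, it can be padded to exactly $2b$ bits.

Let $H$ be a fixed binary $4n\nu\times b\nu$ matrix in which any $4\nu$ columns are linearly independent. Its existence is checked in Appendix B. The \emph{sketch} of $(k,z,y)$ is the string of $4n^2\nu$ bits
\begin{equation}\label{eq:sketch}
\sigma(k,z,y)=\big(H(\xi|_{E_0}),\dots,H(\xi|_{E_{n-1}})\big).
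\end{equation}
The server sends the headers uncoded and combines the sketches according to the array. Algorithm~\ref{alg:main} summarizes the scheme.

\begin{algorithm}[t]
\caption{Decentralized Coded Caching on File Values}\label{alg:main}
\textbf{Placement}
\begin{algorithmic}[1]
\STATE Each user draws $\tau$ uniformly from $\mathcal C$ and stores $c_\tau(W_1),\dots,c_\tau(W_N)$.
\end{algorithmic}
\textbf{Delivery}
\begin{algorithmic}[1]
\FOR{each stage $i=1,\dots,r$ and each cohort}
\STATE Send the header of $(k,z,y)$ for every column $k$ and every $(z,y)\in\Fb\times\Lambda$.
\FOR{each symbol $s$ and each $y\in\Lambda$}
\STATE Send $\bigoplus_{(z,k):\,P(z,k)=s}\sigma(k,z,y)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Exam}[One Coded Transmission]
Index the columns by $\Fb$. Put stars on the diagonal, and put the symbol $\{z,k\}$ in each cell $(z,k)$ with $z\ne k$. The server then sends $\sigma(k,z,y)\oplus\sigma(z,k,y)$. The second term depends only on which users of group $z$ have the point $(k,y)$. Since $P(k,k)=*$, a user of group $k$ can read this from its tags and cancel the term. The first term then tells it whether its own point is $(z,y)$.
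\end{Exam}

\section{Preliminaries}

We first record what a cache reveals about the requests of other users.

\begin{Lem}[Side Information]\label{lem:side}
Fix a stage and a cohort. For every user $l$ of the cohort, a user in group $k$ and class $v$ can compute from its cache
(i) the value $\zeta_l+v\eta_l$, and
(ii) whether $(\zeta_l,\eta_l)=(z,y)$, for every $(z,y)\in\Fb\times\Lambda$ with $P(z,k)=*$.
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The weight of $\xi$ can be as large as $b\nu$, because many requested files may have the same point. The next lemma shows that the short sketch suffices regardless.

\begin{Lem}[Decoding a Sketch]\label{lem:sketch}
For all file contents and demands, the sets in \eqref{eq:sets} satisfy $E_n=\emptyset$ and $\sum_u|E_u|<2b$. For each $v\in\Fb$, block $v$ of $\xi$ can be computed from $\xi^v$, the header and the sketch.
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

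Together, the two lemmas give the load for a fixed placement.

\begin{Lem}[Load for a Given Placement]\label{lem:fixed}
Under Algorithm~\ref{alg:main}, every user recovers its file, for all types, demands and file contents. The message has length
\begin{equation}\label{eq:length}
|Y|=rmb^{r-1}\big(2Qb^2+4n^2S\nu\big).
\end{equation}
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\section{Load Analysis}

In this section we bound the load of the proposed scheme from above, and then the load of any file-symmetric scheme from below.

\subsection{Load of the Proposed Scheme}

\begin{Thm}[Achievable Load]\label{thm:load}
For every admissible array and all $N\ge L\ge1$, Algorithm~\ref{alg:main} has load
\begin{equation}\label{eq:load}
R\le\frac rF\cdot\frac{12mn^2}{\gamma}\,L+\Delta,\qquad
\Delta=mQb^r\big(2b+4n^2\log(rQb^r)\big).
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

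The term $\Delta$ does not depend on $L$, and $r\le F$. With many users, the scheme therefore inherits the gain of the array up to a factor of order $mn^2$. The array has $2^n$ rows, while the file size can be as small as $\lceil (n+2)/p\rceil$.

\subsection{Lower Bound on the Load}

Call a placement \emph{separate} if user $l$ stores $(c_{l,1}(W_1),\dots,c_{l,N}(W_N))$, where $c_{l,j}$ takes $\beta_{l,j}$ values and $\sum_j\log\beta_{l,j}\le MF$. This allows different functions and different amounts of memory for different files.

\begin{Thm}[Converse]\label{thm:converse}
Let $N\ge L$, and let the delivery be arbitrary.

(i) Every file-symmetric scheme, centralized or decentralized, satisfies
\begin{equation}\label{eq:conv}
R\ge\frac LF\cdot\frac{2^{(1-p)F}-1}{2^F-1},
\end{equation}
and hence $g\le(F+2)2^{pF}$.

(ii) Let $N_0=L\,2^{LF2^F}$. If $N>N_0$, every scheme with separate placement satisfies \eqref{eq:conv} with $p$ replaced by $pN/(N-N_0)$. In particular, if separate schemes achieve gain $g$ for given $L$, $F$, $p$ and arbitrarily large $N$, then $g\le(F+2)2^{pF}$.
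\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

Theorem~\ref{thm:converse} does not cover caches that code across files. Nor does it cover file-dependent placement on a small library, such as the whole-file caching of \cite{SLB}.

\section{Load Gain Analysis}

We now apply Theorem~\ref{thm:load} to two arrays and compare the resulting gains with those of earlier schemes.

\subsection{Load Gain and Required File Size}

The conjugate Maddah-Ali--Niesen array gives our main result.

\begin{Thm}[Optimal Many-User Gain]\label{thm:main}
For $p\in(0,1)$ and $pF\ge4$,
\begin{equation}\label{eq:main}
\frac{1-p}{114F^3}\,2^{pF}\le g^*(F,p)\le(F+2)\,2^{pF}.
\end{equation}
Consequently, for fixed $p$ and $g\to\infty$,
\begin{equation}\label{eq:Fstar}
\log g-\log\log g-O(1)\le p\,F^*(g,p)\le\log g+3\log\log g+O(1).
\end{equation}
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

For that array, $\Delta$ is doubly exponential in $F$, so the bound \eqref{eq:load} is useful only for an enormous number of users. The array of \cite{AMS} has as many columns as rows. It makes the number of users polynomial in the gain, at a small cost in the exponent.

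\begin{Thm}[Polynomially Many Users]\label{thm:poly}
For every $\epsilon\in(0,1)$ there is a constant $C=2^{O(1/\epsilon)}$ with the following property. For every $p\in(0,1)$ and all $F\ge F_0(p,\epsilon)$, there is a decentralized file-symmetric scheme whose gain is at least $2^{(1-\epsilon)pF}$ for all $N\ge L\ge2^{CF}$.
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

Thus every large gain $g$ is achieved with file size $F=\lceil\log g/((1-\epsilon)p)\rceil$ whenever $L\ge2^Cg^{C/((1-\epsilon)p)}$. Alternatively, fix $\epsilon=1/2$ and take $F=\lfloor C^{-1}\log L\rfloor$. For large $L$ this gives load at most $L^{1-c}$ with $O(\log L)$ data units per file, where $c=c(p)>0$. By Theorem~\ref{thm:converse}, a file-symmetric scheme with such a load needs $F=\Omega(\log L)$.

\subsection{Comparison with Uncoded and Linear Schemes}

The next lemma shows that neither uncoded placement nor linear coding can give these gains. Its first part is the acyclic-set argument of index coding \cite{BBJK}; for one-shot delivery, compare \cite{Wei,CHWW}. Its second part is an elementary dimension count.

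\begin{Lem}[Uncoded and Linear Schemes]\label{lem:linear}
Consider a file-symmetric scheme with $N\ge L$.
(i) If each $c_l$ copies a fixed subset of the bits, then $g\le pF+1$ for any delivery.
(ii) If the maps $c_l$ and the encoder are linear over $\mathbb F_2$, then $g\le(1-p)F^2$.
\end{Lem}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

Table~\ref{tab:comp} collects the file sizes. As an illustration, take $p=1/2$ and $F=128$. The scheme of \cite{JCLC} can use at most $K=8$, which gives a many-user gain of $5$. Lemma~\ref{lem:linear} limits uncoded placement to $65$ and linear schemes to $8192$. The lower bound in \eqref{eq:main} exceeds $3\times10^{10}$.

\begin{table}[h]
\centering
\caption{File size for many-user gain $g$, for file-symmetric schemes with fixed $p$ and one-bit data units.}\label{tab:comp}
\begin{tabular}{|l|l|}
\hline
Scheme or class & File size\\
\hline
Jin \emph{et al.} \cite{JCLC} & at least $(1/p)^{g-1}$\\
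Uncoded placement, including all PDA schemes & at least $(g-1)/p$\\
Linear placement and linear delivery & at least $\sqrt{g/(1-p)}$\\
Optimal, attained by the proposed scheme & $p^{-1}\log g+O(\log\log g)$\\
\hline
\end{tabular}
\end{table}

\begin{Rem}[Keeping Order Optimality for Large Files]
For fixed $L$, the load of the random scheme of \cite{JCLC} tends to $R_\infty(p)=\frac{1-p}{p}(1-(1-p)^L)$ as $K\to\infty$, which is order optimal \cite{MN2}. One placement can serve both regimes. Write $p=p_1+p_2$ with $p_1,p_2>0$ and $p_2$ rational. Each user stores our cache for the fraction $p_1$ and the cache of \cite{JCLC} for the fraction $p_2$. In the latter, let $K$ grow so slowly with $F$ that only $o(F)$ units are left over by rounding; these are sent uncoded. The server uses whichever delivery is shorter. The many-user gain is then at least $2^{p_1F-O(\log F)}$. For fixed $L$ and $F\to\infty$, the limiting load is at most $R_\infty(p_2)\le\frac{p}{p_2(1-p)}R_\infty(p)$.
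\end{Rem}

\section{Conclusion}

We constructed a decentralized coded caching scheme whose many-user gain is exponential in the file size. For file-symmetric placement with one-bit data units and a fixed cache fraction, we showed that the least file size for gain $g$ is $(N/M)\log g+O(\log\log g)$. The leading constant can be approached with polynomially many users. Two questions remain open. The first is the power of $F$ in \eqref{eq:main}. The second is whether the number of users can be reduced to $g^{1+o(1)}$, which would give load $L^{o(1)}$ with $O(\log L)$ data units per file.

\section*{Appendix A: Proofs of Lemmas~\ref{lem:base} and~\ref{lem:side}}

\subsection*{Proof of Lemma~\ref{lem:base}}
If $h(W)=a$, then $\theta_i(W)$ is either $0$ or an element $y\in\Lambda$ with $P(a-v_iy,k_i)=*$. So the number of values of $c_\tau$ is at most
\[
T(\tau)=\sum_{a\in\Fb}\ \prod_{i=1}^r\Big(1+\big|\{y\in\Lambda:P(a-v_iy,k_i)=*\}\big|\Big).
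\]
Let $\tau$ be uniform over all types. For fixed $a$, the $r$ factors are independent. Each $y\in\Lambda$ is nonzero, so $(a-v_iy,k_i)$ is a uniformly random cell, and each factor has mean $1+m\delta$. By admissibility,
\[
\E[T(\tau)]=b(1+m\delta)^r\le be^{1/2}<2b .
\]
Markov's inequality gives $\Pr[T(\tau)>4b]<1/2$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:side}}
Let the stage be $i$, and apply the caching map of the given user to $W_{d_l}$. The two users have the same $(v_j)_{j\ne i}$, so \eqref{eq:cache} gives $h(W_{d_l})=\zeta_l+v\eta_l$. This proves (i).

It follows that $\theta_i(W_{d_l})$ equals $\eta_l$ if $P(\zeta_l,k)=*$, and equals $0$ otherwise. Suppose that $P(z,k)=*$. If $(\zeta_l,\eta_l)=(z,y)$, then
\[
\theta_i(W_{d_l})=y\quad\text{and}\quad h(W_{d_l})=z+vy .
\]
Conversely, suppose that these two equations hold. Since $y\ne0$, the first gives $\eta_l=y$, and then the second gives $\zeta_l=z$. This proves (ii). \hfill$\blacksquare$

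\section*{Appendix B: Proof of Lemma~\ref{lem:sketch}}

First we check that $H$ exists, by the Gilbert--Varshamov argument. Choose its columns one at a time, each different from all sums of fewer than $4\nu$ earlier columns, including the empty sum. Since $b\ge4$, the number of forbidden vectors is at most
\[
\sum_{j=0}^{4\nu}\binom{b\nu}{j}\le\Big(\frac{eb}{4}\Big)^{4\nu}<2^{4n\nu},
\]
so a choice is always available.

Next we bound the sets $E_u$. The entries $\xi_l$ and $\xi_l^v$ differ exactly when
\[
(\zeta_l,\eta_l)\ne(z,y)\quad\text{and}\quad \zeta_l-z=v(y-\eta_l).
\]
For a given $l$, this holds for at most one $v$. Indeed, if $\eta_l=y$ there is no solution, and otherwise the equation determines $v$. The blocks in $E_u$ contain at most $\nu|E_u|$ users. Therefore
\[
\sum_{v\in E_u}d_H\big(\xi|_{E_u},\xi^v|_{E_u}\big)\le\nu|E_u| .
\]
Each $v\in E_{u+1}$ contributes more than $2\nu$ to this sum. Hence $|E_{u+1}|<|E_u|/2$ whenever $E_u$ is nonempty. As $|E_0|=b=2^n$, we obtain $E_n=\emptyset$ and $\sum_u|E_u|<2b$.

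Finally, fix $v$. The header determines all the sets $E_u$, and so it determines the index $u<n$ with $v\in E_u\setminus E_{u+1}$. The vector $\xi|_{E_u}$ is within distance $2\nu$ of the known vector $\xi^v|_{E_u}$, and its syndrome is part of the sketch. Two distinct vectors in this ball differ in at most $4\nu$ positions, so their syndromes differ. Thus $\xi|_{E_u}$ is determined, and it contains block $v$ of $\xi$. \hfill$\blacksquare$

\section*{Appendix C: Proofs of Lemma~\ref{lem:fixed} and Theorem~\ref{thm:load}}

\subsection*{Proof of Lemma~\ref{lem:fixed}}
Fix a stage $i$ and a user $l$ in group $k$ and class $v$ of some cohort. We show that, for every $(z,y)\in\Fb\times\Lambda$, the user can decide whether $(\zeta_l,\eta_l)=(z,y)$.

If $P(z,k)=*$, this is Lemma~\ref{lem:side}(ii). Otherwise let $s=P(z,k)$, and consider the XOR sent for $s$ and $y$. Each of its other terms has the form $\sigma(k',z',y)$, where $P(z',k)=*$ by Definition~\ref{def:array}. By Lemma~\ref{lem:side}(ii), the user can compute the vector $\xi$ that belongs to $(k',z',y)$. It has also received the header of $(k',z',y)$, so it can compute $\sigma(k',z',y)$ from \eqref{eq:sketch}. After cancelling these terms, it holds $\sigma(k,z,y)$.

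By Lemma~\ref{lem:side}(i), the user can compute the vector $\xi^v$ that belongs to $(k,z,y)$. Lemma~\ref{lem:sketch} then gives block $v$ of $\xi$, which includes the entry $\xi_l$.

So the user learns $\eta_l=y_i$ in stage $i$. After all stages it computes $x=h(W_{d_l})-\sum_iv_iy_i$. Nothing in this argument requires the demands to be distinct.

There are $rb^{r-1}$ pairs of a stage and a cohort. For each, the server sends $Qbm$ headers of $2b$ bits and $Sm$ XORs of $4n^2\nu$ bits. This gives \eqref{eq:length}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:load}}
A class is specified by a stage $i$, a vector $(v_1,\dots,v_r)$ and the column $k_i$. Hence there are $rQb^r$ classes, and each corresponds to $Q^{r-1}$ types. By Lemma~\ref{lem:base}, a user belongs to a given class with probability at most $q=2/(Qb^r)$. The users choose independently, so the size $X$ of the class satisfies $\E[2^X]\le(1+q)^L\le e^{qL}$. By Jensen's inequality and $2\log e<3$,
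\[
\E[\nu]\le\log\E[2^\nu]\le\log\big(rQb^re^{qL}\big)\le\log(rQb^r)+\frac{3L}{Qb^r}.
\]
The length \eqref{eq:length} does not depend on $\mathbf d$. Taking its expectation and dividing by $F$, we get
\[
R\le\frac rF\Big(\frac{12mn^2S}{Qb}\,L+2mQb^{r+1}+4mn^2Sb^{r-1}\log(rQb^r)\Big).
\]
Now \eqref{eq:load} follows from $\gamma=Qb/S$, $S\le Qb$ and $r\le F$. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{thm:converse}}

We prove both bounds for each realization of the placement. Put $a=2^F$.

\subsection*{Proof of Statement (i)}
Suppose that $c_l$ takes $\beta_l$ values. By the Cauchy--Schwarz inequality, there are at least $a^2/\beta_l-a$ ordered pairs $w\ne w'$ with $c_l(w)=c_l(w')$. Averaging over all $a(a-1)$ ordered pairs, we find $w\ne w'$ such that the set $U=\{l:c_l(w)=c_l(w')\}$ satisfies
\begin{equation}\label{eq:U}
|U|\ge\sum_{l=1}^L\frac{a/\beta_l-1}{a-1}.
\end{equation}
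Take distinct demands. Let the files $W_{d_l}$ with $l\in U$ range over $\{w,w'\}$, and fix all other files. This gives $2^{|U|}$ libraries, on which the cache of every user in $U$ is constant. Any two of these libraries differ in a file requested by a user in $U$, so they must produce different messages. Thus $|Y|\ge|U|$. Since $\beta_l\le2^{pF}$, inequality \eqref{eq:conv} follows.

With $f=(1-p)F$, we conclude that
\[
g\le f\,\frac{2^F-1}{2^f-1}\le\Big(f+\frac{f}{2^f-1}\Big)2^{pF}\le(F+2)2^{pF},
\]
where the last step uses $2^f-1\ge f\ln2$.

\subsection*{Proof of Statement (ii)}
The \emph{pattern} of file $j$ is the $L$-tuple of partitions of $\{0,1\}^F$ induced by $c_{1,j},\dots,c_{L,j}$. There are at most $a^{aL}$ patterns. So at most $La^{aL}=N_0$ files have a pattern that occurs fewer than $L$ times.

At least $N-N_0$ files remain. By the memory constraint, one of them, say file $j$, satisfies
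\[
\frac1L\sum_{l=1}^L\log\beta_{l,j}\le\frac{MF}{N-N_0}=p'F,\qquad p'=\frac{pN}{N-N_0}.
\]
Convexity gives $\sum_l1/\beta_{l,j}\ge L2^{-p'F}$. Let the users request $L$ distinct files that have the pattern of file $j$. The argument for (i) applies to these files and gives $|Y|\ge|U|$, where $U$ satisfies \eqref{eq:U} with $\beta_l=\beta_{l,j}$. This is \eqref{eq:conv} with $p'$ in place of $p$. The last assertion follows because $p'\to p$ as $N\to\infty$. \hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem~\ref{thm:main}}

The upper bound in \eqref{eq:main} is Theorem~\ref{thm:converse}(i). For the lower bound, take
\[
n=\lfloor pF\rfloor-2\ge2,\qquad \ell=1,\qquad m=2,\qquad r=F-n,\qquad t=\lfloor b/(4r)\rfloor .
\]
Index the columns by the $t$-element subsets $T$ of $\Fb$. Put $P(z,T)=*$ if $z\in T$, and put $P(z,T)=T\cup\{z\}$ otherwise.

If two distinct cells $(z,T)$ and $(z',T')$ hold the same symbol, then $z\ne z'$, and hence $z\in T'$ and $z'\in T$. Also $\delta=t/b\le1/(4r)$. So the array is admissible, and
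\[
\gamma=\frac{b\binom bt}{\binom b{t+1}}=\frac{b(t+1)}{b-t}\ge t+1>\frac b{4r}.
\]
We have $r\le F$, $n^2r=n^2(F-n)\le4F^3/27$ and $b>2^{pF-3}$. Theorem~\ref{thm:load} therefore gives, uniformly in $N\ge L$,
\[
\limsup_{L\to\infty}\frac RL\le\frac{96\,n^2r}{b}\le\frac{96\cdot8\cdot4}{27}\,F^32^{-pF}<114\,F^32^{-pF}.
\]
This proves \eqref{eq:main}.

For a large enough constant $c=c(p)$ and all large $g$, the lower bound in \eqref{eq:main} is at least $g$ at $F=\lceil p^{-1}(\log g+3\log\log g+c)\rceil$. This gives the right-hand inequality in \eqref{eq:Fstar}, and in particular $F^*=O(\log g)$. Theorem~\ref{thm:converse}(i) gives $pF^*\ge\log g-\log(F^*+2)$, and the left-hand inequality follows. \hfill$\blacksquare$

\section*{Appendix F: Proof of Theorem~\ref{thm:poly}}

We use the following form of the construction of Alon, Moitra and Sudakov \cite{AMS}, which was applied to caching in \cite{STD}. We include the proof for completeness.

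\begin{Lem}[A Square Array]\label{lem:ams}
For integers $A\ge2$ and $D\ge1$, there is an $A^D\times A^D$ array that satisfies condition 1) of Definition~\ref{def:array}, has star fraction at most $2e^{-D/(2A^4)}$, and has at most $(16A)^D$ symbols.
\end{Lem}
\begin{IEEEproof}
Index the rows and the columns by $V=\{0,\dots,A-1\}^D\subset\mathbb Z^D$. Let $\mu$ be the mean of $\|z-k\|^2$ for independent uniform $z,k\in V$. Put a star in cell $(z,k)$ if $\big|\|z-k\|^2-\mu\big|>D/2$. The squared distance is a sum of $D$ independent terms in $[0,A^2]$, so Hoeffding's inequality gives the bound on the star fraction.

The number of vectors $w\in\mathbb Z^D$ with $\|w\|^2\le D$ is at most
\[
\sum_{w\in\mathbb Z^D}2^{D-\|w\|^2}=\Big(2\sum_{j\in\mathbb Z}2^{-j^2}\Big)^D\le8^D .
\]
A greedy procedure therefore gives a coloring $\chi$ of $V$ with at most $8^D$ colors, in which distinct points of the same color have squared distance greater than $D$. Give each cell $(z,k)$ without a star the symbol $(z+k,\chi(z))$. This uses at most $(2A)^D8^D$ symbols.

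Suppose that distinct cells $(z,k)$ and $(z',k')$ hold the same symbol. Then $w=z-z'=k'-k$ is nonzero, and so $\|w\|^2>D$. Let $f=z-k'=z'-k$. We have $z-k=f+w$ and $z'-k'=f-w$. By the parallelogram law,
\[
\|f\|^2=\tfrac12\big(\|z-k\|^2+\|z'-k'\|^2\big)-\|w\|^2<\mu-D/2 .
\]
Hence $(z,k')$ and $(z',k)$ both hold stars.
\end{IEEEproof}

Fix $p$ and $\epsilon$. The estimates below hold for all sufficiently large $F$. Set
\[
\alpha=\lceil6/\epsilon\rceil,\quad A=2^\alpha,\quad D=\Big\lfloor\frac{pF-2}{\alpha}\Big\rfloor,\quad n=\alpha D,\quad \ell=\Big\lfloor\frac D{2A^4}\Big\rfloor .
\]
Then $1\le\ell<n\le pF-2$ and $n/\ell\le3\alpha A^4$. Consequently,
\begin{equation}\label{eq:nr}
nr\le n\Big(\frac F\ell+1\Big)\le(3\alpha A^4+1)F .
\end{equation}
Since $n\ge pF-2-\alpha$, the number of stages $r$ is bounded as $F\to\infty$.

Use the array of Lemma~\ref{lem:ams}, with its rows identified with $\Fb$ in any way. It has $Q=b=A^D$ and $\gamma\ge b\,16^{-D}$. It is admissible, because
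\[
2mr\delta\le4r\,(2/e)^{D/(2A^4)}\to0 .
\]

We now bound the two terms in \eqref{eq:load}. Since $m\le2^D$ and $5/\alpha\le5\epsilon/6$, the coefficient of $L$ is at most
\[
\frac{12mn^2}{\gamma}\le12n^2\,2^{-(1-5/\alpha)n}\le\frac{1-p}2\,2^{-(1-\epsilon)pF}.
\]
Since $m\le b$ and $r$ is bounded, we have $\Delta\le b^{r+4}$. By \eqref{eq:nr}, this is at most $2^{(3\alpha A^4+5)F}$. Put $C=3\alpha A^4+6=2^{O(1/\epsilon)}$. For $L\ge2^{CF}$,
\[
\frac\Delta L\le2^{-F}\le\frac{1-p}2\,2^{-(1-\epsilon)pF}.
\]
Adding the two bounds gives $R\le L(1-p)2^{-(1-\epsilon)pF}$, as required. \hfill$\blacksquare$

\section*{Appendix G: Proof of Lemma~\ref{lem:linear}}

Fix a realization of the placement, and take distinct demands.

\subsection*{Proof of Statement (i)}
Let $T_l$ be the set of positions stored by user $l$, so that $|T_l|\le pF$. Order the $F$ positions uniformly at random. Let $U_l$ be the set of positions that precede every element of $T_l$. Then
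\[
\E|U_l|=\frac{F-|T_l|}{|T_l|+1}\ge\frac{(1-p)F}{pF+1}.
\]
Fix an order for which $\sum_l|U_l|$ is at least its mean. For each $l$, let the bits of $W_{d_l}$ in $U_l$ be free, and set all other bits of the library to zero.

The sets $U_l$ are initial segments of one order, so user $l$ stores no free bit of $W_{d_{l'}}$ when $|U_{l'}|\le|U_l|$. Process the users in decreasing order of $|U_l|$. The cache of each user is then determined by the files decoded before it. Hence $Y$ determines all the free bits, and $|Y|\ge L(1-p)F/(pF+1)$. This gives $g\le pF+1$.

\subsection*{Proof of Statement (ii)}
Set the files that are not requested to zero. Then $Y=\sum_lG_lW_{d_l}$ for binary $|Y|\times F$ matrices $G_l$. Suppose that $\sum_l\lambda_lG_l=0$, with $\lambda_l\in\mathbb F_2$ and $\lambda_k=1$ for some $k$. Since $p<1$, the map $c_k$ has a nonzero vector $w$ in its kernel. The library with $W_{d_l}=\lambda_lw$ gives user $k$ the same cache and the same message as the zero library. The requested file is different, which is a contradiction.

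So the matrices $G_l$ are linearly independent, and $L\le|Y|F$. Hence $R\ge L/F^2$ and $g\le(1-p)F^2$. \hfill$\blacksquare$

\end{document}
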